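# Excluded minors for the greedy composition of linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy linear programs remain greedy when composed along a series parallel graph. We ask which other structures can carry a greedy composition. For the circuits through a fixed element of an arbitrary matroid, we show that some ordering makes greedy packing optimal for all capacities if and only if that element lies in no minor $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$. One explicit ordering then always works. The same condition decides whether fixed premiums on the circuits can make all compositions of parametrically greedy programs, with prices in $[0,1]$, parametrically greedy. For acyclic digraphs we allow the next path to depend on the set of unsaturated arcs. Four forbidden subdivisions then characterize when greedy augmentation is parametrically optimal for all terminals, all capacities and all prices on the source arcs.

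*Key words:* Greedy algorithm, linear programming, series parallel graphs, network flow, matroid ports, excluded minors.

## 1. Introduction

Bein, Brucker and Tamir [2] showed that minimum cost flows in a series parallel network can be found by filling paths in order of cost, never withdrawing flow. Bein, Brucker and Hoffman [1] replaced the arcs by arbitrary parametrically greedy linear programs and showed that the composed program is again of this kind.

If arbitrary arc costs are allowed, no other acyclic networks will do [2]. Yet greedy methods succeed well beyond series parallel graphs. The uppermost path algorithm of Ford and Fulkerson [7] packs paths greedily in a plane network with both terminals on one face. Dijkstra's algorithm packs cuts greedily in any graph.

Matroids contain both examples. Seymour [14] determined the matroids in which the integral max-flow min-cut theorem holds. Our first theorem is the greedy counterpart of his: exactly one more minor has to be excluded.

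Greedy $(0,1)$ matrices have been characterized by conditions on their columns, by Hoffman, Kolen and Sakarovitch [9] when the variables have upper bounds and by Faigle, Kern and Peis [6] when they do not. In our setting the columns are paths or circuits, and we want a condition on the network or matroid itself.

The closest results concern undirected graphs. Matuschke and Peis [10] showed that the paths of a planar graph can be ordered as a consecutive submodular lattice only if the graph is $s$–$t$ planar. Wagner [16] solved the maximum flow problem in quadratic time when the return edge lies in no $K_{3,3}$ minor. The role of this condition for graphs is thus due to him, and we claim no novelty for the existence of a greedy method in that case. We obtain the characterization for all matroids, a single fixed ordering, the composition theorem and a directed theorem.

The results are stated here and proved in Section 2. Section 3 relates them to known algorithms.

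Let $\mathcal P$ be a family of nonempty subsets of a finite set $E$. For capacities $u\geqslant0$ consider

$$
\max\Big\{\sum_{P\in\mathcal P}\zeta_P:\ \sum_{P\ni e}\zeta_P\leqslant u_e\ \ (e\in E),\quad \zeta\geqslant0\Big\}. \tag{1.1}
$$

A *rule* selects a member contained in $X$, for each $X\subseteq E$ that contains one. The greedy algorithm applies the rule to the set of unsaturated elements, raises the selected variable as far as possible, and repeats. An *ordering* of $\mathcal P$ defines the rule that selects the first member contained in $X$. This is the usual successive maximization of variables. A rule or ordering is *optimal* if it solves (1.1) for every $u$.

Let $M$ be a matroid on $E+\ell$, where $\ell$ is neither a loop nor a coloop. Its *port* at $\ell$ consists of the sets $P\subseteq E$ for which $P+\ell$ is a circuit. For a graph with $\ell=st$ these are the $s$–$t$ paths. Minimal $s$–$t$ cuts, odd cycles, minimal $T$-joins and minimal $T$-cuts are further examples. Put

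$$
\Phi(P)=\sum_{\Omega}3^{|\Omega|}, \tag{1.2}
$$

where $\Omega$ ranges over the connected components of $M/(P+\ell)$.

**Theorem 1.1.** *For the port $\mathcal P$ of a matroid $M$ at $\ell$, the following are equivalent:*

(a) *Some ordering of $\mathcal P$ is optimal.*

(b) *For some $\gamma>\frac12$, some rule attains at least $\gamma$ times the optimum of* (1.1) *for every $u$.*

(c) *No minor of $M$ containing $\ell$ is isomorphic to $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$.*

(d) *Every ordering of $\mathcal P$ by nonincreasing $\Phi$ is optimal.*

We turn to compositions. Consider a program $\max\{cx:Ax\leqslant a,\ x\geqslant0\}$ with nonnegative data, no zero column and $c_1\geqslant c_2\geqslant\cdots$. Let $v^*$ be the largest feasible value of $\sum_i x_i$. Following [1], the program is *strongly constrained parametrically greedy* (s.c.p.g.) if successive maximization reaches every total $v\leqslant v^*$ and, when stopped there, is optimal among solutions with that total.

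Attach such a program $(A^e,a^e,c^e)$ to each $e\in E$, and a premium $\pi_P\geqslant 0$ to each $P\in\mathcal P$. The *composition* has a variable $z_{P,i}\geqslant0$ for each $P$ and each choice $i=(i_e)_{e\in P}$ of columns:

$$
\begin{aligned}
\max\quad&\sum_{P,i}\Big(\pi_P+\sum_{e\in P}c^e_{i_e}\Big)z_{P,i}\\
\text{s.t.}\quad&\sum_{P\ni e}\sum_i z_{P,i}A^e_{i_e}\leqslant a^e\qquad(e\in E).
\end{aligned} \tag{1.3}
$$

Ties are broken by a fixed ordering of $\mathcal P$ and then lexicographically in $i$. For the paths of a series parallel graph and $\pi=0$, this is the composition of [1] with addition as the cost operation.

**Theorem 1.2.** *A family $\mathcal P$ has an optimal ordering if and only if there are premiums, depending only on $\mathcal P$, for which* (1.3) *is s.c.p.g. whenever all components are s.c.p.g. with prices in $[0,1]$. For a matroid port this holds exactly under condition* (c) *of Theorem 1.1.*

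Directed paths need not form a port, and they have obstructions of their own. Define two digraphs by their arcs:

$$
\begin{aligned}
K:&\quad 01,\ 02,\ 13,\ 14,\ 23,\ 24,\ 35,\ 45;\\
L:&\quad 01,\ 12,\ 23,\ 34,\ 45,\ 56,\ 67,\ 03,\ 15,\ 26,\ 47.
\end{aligned} \tag{1.4}
$$

Let $K'$ be $K$ with $02$ contracted, and $L'$ be $L$ with $34$ contracted.

Suppose that each arc leaving $s$ has a price, earned per unit of flow. A rule for the directed $s$–$t$ paths is *parametrically optimal* if, for all capacities, it reaches a maximum flow, and each intermediate flow earns the most among flows of its value. The rule may depend on the prices but not on the capacities.

**Theorem 1.3.** *For an acyclic digraph $D$, the following are equivalent:*

(a) *For all distinct nodes $s,t$ and all prices on the arcs leaving $s$, some rule is parametrically optimal.*

(b) *$D$ contains no subdivision of $K$, $K'$, $L$ or $L'$.*

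## 2. Proof of theorems

A *cover of $X$* is a subset of $X$ meeting every member contained in $X$. A member $P\subseteq X$ is *exact in $X$* if it meets every minimal cover of $X$ exactly once.

If $P\subseteq X'\subseteq X$, exactness in $X$ implies exactness in $X'$. Indeed, a minimal cover of $X'$ extends to one of $X$ by adding $X-X'$ and discarding redundant elements.

The first part of the following lemma is the argument of Ford and Fulkerson [7].

**Lemma 2.1.** (i) *If every member selected during a greedy run is exact in the current set of unsaturated elements, then the resulting packing is optimal, and its value is the capacity of a cover of $E$.*

(ii) *If a rule selects for some $X$ a member that is not exact in $X$, it guarantees no fraction of the optimum greater than $\frac12$.*

**Proof.** (i) We use induction on the number of steps. Let $X$ be the support of $u$. If there is no step, $E-X$ is a cover of capacity zero.

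Otherwise let the first step give value $\delta$ to $P$, leaving capacities $u'$. By induction the remaining steps have total value $u'(B)$ for some cover $B$ of $E$. Choose a minimal cover $B'\subseteq B\cap X$ of $X$. Then $B'\cup(E-X)$ covers $E$ and has capacity $u'(B')+\delta\leqslant u'(B)+\delta$. Weak duality finishes the proof.

(ii) Let the selected member $P$ meet a minimal cover $B$ of $X$ in distinct elements $e,f$. Give capacity $1$ to $B\cap P$, capacity $\varepsilon$ to $B-P$, capacity $2$ to $X-B$, and zero elsewhere. The greedy value is at most $1+\varepsilon|E|$. By minimality, one member in $X$ meets $B$ only in $e$, and another only in $f$. Together they form a packing of value $2$. □

For standard matroid facts we refer to [12]. For a port, the minimal covers of $X$ are the sets $B$ such that $B+\ell$ is a cocircuit of $M|(X+\ell)$. In a binary matroid the *cycles*, or disjoint unions of circuits, form a vector space over $GF(2)$. Every cycle meets every cocircuit in an even number of elements.

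In the next two lemmas $M$ is binary and $C=P+\ell$ is a circuit. If $I$ is a basis of $M/C$, then $P\cup I$ is a basis of $M$. For $y\notin C\cup I$, let $F_y$ be its fundamental circuit and put $S_y=F_y\cap C$. Then $F_y-C$ is the fundamental circuit of $y$ in $M/C$. The bipartite graph joining each $y$ to the elements of $F_y\cap I$ has the same components as $M/C$.

Two subsets $S,S'$ of $C$ *cross* if all four *quadrants*

$$
S\cap S',\qquad S-S',\qquad S'-S,\qquad C-(S\cup S')
$$

are nonempty.

**Lemma 2.2.** *If $P\subseteq X$ is not exact in $X$, then for a suitable $I$ there are $y,y'$ with $F_y,F_{y'}\subseteq X$ such that $S_y$ and $S_{y'}$ cross.*

**Proof.** Put $M'=M|(X+\ell)$. Choose a cocircuit $B+\ell$ of $M'$ with $|B\cap P|\geqslant2$, and let $Z=C\cap(B+\ell)$. By parity $|Z|\geqslant4$.

Extend $C-Z$ to a basis $J$ of the hyperplane $X-B$. As $J+\ell$ is a basis of $M'$, the set $J-C$ contains a basis $I'$ of $M'/C$. Put $Y=J-C-I'$. From $|J|+1=|C|-1+|I'|$ we obtain

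$$
|Y|=|Z|-2. \tag{2.1}
$$

Extend $I'$ to a basis $I$ of $M/C$. For $y\in Y$ we have $F_y\subseteq P\cup I'\cup\{y\}\subseteq X$. The set $T_y=F_y\cap Z=F_y\cap(B+\ell)$ is an even subset of $Z-\ell$. These sets are linearly independent, since a dependence would give a nonempty cycle inside $J$.

Suppose any two of them are nested or disjoint. Remove from each $T_y$ the sets properly contained in it. The remainders are pairwise disjoint and even, and they are nonempty by independence. Hence $2|Y|\leqslant|Z|-1$, contrary to (2.1) and $|Z|\geqslant4$.

So some $S_y,S_{y'}$ are neither nested nor disjoint. Both miss $\ell$, and therefore they cross. □

**Lemma 2.3.** *If $S_y$ and $S_{y'}$ cross and $y,y'$ lie in one component of $M/C$, then $\ell$ lies in a minor isomorphic to $F_7^*$ or $M(K_{3,3})$.*

**Proof.** Consider all minors in which $C$ is still a circuit, all choices of $I$ in them, and all crossing pairs. Choose these so that a path

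$$
y_0,\ i_1,\ y_1,\ \ldots,\ i_n,\ y_n
$$

joining the pair in the bipartite graph is as short as possible. It has no chord. Contract the other elements of $I$ and delete the remaining elements outside $C$ and the path. Write $F_j,S_j$ for $F_{y_j},S_{y_j}$.

Deleting $i_j$ and contracting $y_j$ replaces $F_{j-1}$ and $F_j$ by their symmetric difference, with $y_j$ removed. This shortens the path and replaces $S_{j-1},S_j$ by $S_{j-1}\triangle S_j$. If $n\geqslant3$, doing so with $j=2$ preserves the crossing pair. Hence $n\leqslant2$.

Let $n=1$. Contract all but one element of each quadrant of $S_0,S_1$, keeping $\ell$. Seven elements remain. The cycles are generated by $C,F_0,F_1$, and all seven nonempty cycles have four elements. This matroid is $F_7^*$.

Let $n=2$. By minimality, $S_1$ crosses neither $S_0$ nor $S_2$, and $S_0\triangle S_1$ does not cross $S_2$. Call $S$ and $C-S$ the sides of $S$. Some side of $S_1$ lies in a side of $S_0$, and some side of $S_1$ lies in a side of $S_2$. These are the same side $T$, for otherwise a quadrant of $S_0,S_2$ would be empty. Thus $T$ lies in one quadrant. It fills that quadrant, since otherwise $S_0\triangle S_1$ would cross $S_2$.

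Again contract each quadrant to one element, keeping $\ell$. Draw $C$ as a quadrilateral $v_1v_2v_3v_4$ with $T=\{v_1v_2\}$, so that the sides of $S_0$ join $v_1$ to $v_3$ and those of $S_2$ join $v_2$ to $v_4$. Add nodes $w,w'$ and edges

$$
i_1=v_1w,\quad y_0=wv_3,\quad i_2=v_2w',\quad y_2=w'v_4,\quad y_1=ww'.
$$

This graph is $K_{3,3}$, and $C,F_0,F_1,F_2$ generate its cycle space. □

The next argument enlarges one component at the expense of a smaller one. This idea comes from Tutte's construction of peripheral circuits [15]; see [4] for binary matroids.

**Proof of Theorem 1.1.** Clearly (d) implies (a), and (a) implies (b).

*(b) implies (c).* None of the three ports has an exact member. In $U_{2,4}$ and $F_7^*$ every circuit is also a cocircuit and has at least three elements. In $K_{3,3}$ take sides $\{s,c,d\}$ and $\{t,a,b\}$, with $\ell=st$. Up to symmetry the paths are $sact$ and $sacbdt$. Both meet the minimal cut determined by $\{s,b,c\}$ more than once.

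Suppose $N=(M|(X+\ell))/J$ is one of these minors. By Lemma 2.1(ii), some member $P$ is exact in $X$. The set $(P+\ell)-J$ contains a circuit of $N$ through $\ell$. Every cocircuit of $N$ is a cocircuit of $M|(X+\ell)$, so this circuit gives an exact member for $N$, a contradiction.

*(c) implies (d).* Components of $M$ not containing $\ell$ add a constant to $\Phi$, so assume $M$ is connected. Bixby [3] proved that every element of a connected nonbinary matroid lies in a $U_{2,4}$ minor. Hence $M$ is binary.

By Lemma 2.1(i), it suffices to show that if $P\subseteq X$ is not exact in $X$, then $X$ contains a member with larger $\Phi$. Take $y,y'$ from Lemma 2.2. By Lemma 2.3 they lie in different components $\Omega,\Omega'$ of $M/C$. Assume $|\Omega|\geqslant|\Omega'|$ and put

$$
H=F_{y'}-C\subseteq\Omega',\qquad C'=C\triangle F_{y'}.
$$

Since $H$ is a circuit of $M/C$, the only cycles in $C\cup H$ are

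$$
\emptyset,\quad C,\quad F_{y'},\quad C'. \tag{2.2}
$$

It follows that $C'$ is a circuit, and $P'=C'-\ell$ is a member contained in $X$.

We have $(M/C')/S_{y'}=(M/C)/H$. Therefore each component of $M/C$ other than $\Omega'$ lies in a component of $M/C'$.

The component of $M/C'$ containing $\Omega$ also meets $S_{y'}$. To see this, note that

$$
F_y-C'=(F_y-C)\cup(S_y\cap S_{y'})
$$

is a cycle of $M/C'$, with $F_y-C\subseteq\Omega$. If that component missed $S_{y'}$, then $S_y\cap S_{y'}$ would itself be a cycle of $M/C'$. This is impossible, because each cycle in (2.2) contains all of $S_{y'}$ or none of it.

Merging components does not decrease (1.2), and an additional element triples a term. Hence

$$
\Phi(P')\geqslant\Phi(P)-3^{|\Omega'|}+2\cdot3^{|\Omega|}>\Phi(P).\qquad\square
$$

**Proof of Theorem 1.2.** If premiums exist, use the components $0\leqslant x\leqslant u_e$ with price zero. The ordering by premiums is then optimal.

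Conversely, let $P_1,\ldots,P_n$ be an optimal ordering, with incidence matrix $N$. Fix capacities and an attainable total $v$. The greedy packing $\zeta$ stopped at $v$ is the lexicographically largest packing of that total. We claim that, for $\pi_{P_j}=R^{n-j+1}$ with $R$ large and independent of the capacities and of $v$, every packing $\zeta'$ of total $v$ satisfies

$$
\pi(\zeta-\zeta')\geqslant\|N(\zeta-\zeta')\|_1. \tag{2.3}
$$

Every vector of a real subspace is a sum of vectors of minimal support that agree with it in sign [13]. Apply this to $(\zeta'-\zeta,\,N(\zeta'-\zeta))$ in the space $\{(d,Nd):\sum_jd_j=0\}$. For each summand, $\zeta+d$ is feasible, so the first nonzero entry of $d$ is negative. Up to positive scaling there are finitely many such vectors of minimal support. For large $R$ they all satisfy $-\pi d\geqslant\|Nd\|_1$, and (2.3) follows. We also make consecutive premiums differ by more than $|E|$.

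Now run the greedy algorithm on (1.3). It treats all variables of $P_1$, then those of $P_2$, and so on. Call a column of a component *blocked* if its load cannot be increased. A blocked column stays blocked.

Suppose $z_{P,i}$ is being increased, $e\in P$, and $j<i_e$. The variable obtained by replacing $i_e$ with $j$ was treated earlier. Its columns in the other components are still unblocked, so column $j$ of component $e$ is blocked. Thus every component is loaded according to its own greedy algorithm.

When the variables of $P$ are exhausted, some component $e\in P$ has all columns blocked, so its load is $v_e^*$. The totals $\zeta_P=\sum_i z_{P,i}$ therefore follow the greedy algorithm for (1.1) with capacities $v_e^*$. In particular they reach the largest feasible total.

Let $f_e(w)$ be the optimum of component $e$ at total $w$. Its slopes lie in $[0,1]$. The greedy solution of (1.3) stopped at $v$ has value

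$$
\pi\zeta+\sum_e f_e((N\zeta)_e).
$$

Any solution with totals $\zeta'$ has value at most the same expression in $\zeta'$. Inequality (2.3) completes the proof. □

From now on all digraphs are acyclic and all paths are directed. We fix a topological order of the nodes. Note that concatenating two paths at a common node always gives a path. We write $Z[x,y]$ for a subpath, with a round bracket if an end is omitted. A path is called exact if it is exact among the paths with the same ends in the digraph under discussion.

A *witness* against an $s$–$t$ path $Z$ consists of node-disjoint paths $R$ from $s$ to $y$ and $Q$ from $x$ to $t$, where $x$ precedes $y$ on $Z$.

A witness can be put into *normal form*. Choose $x\in Q$ and $y\in R$ in this order and as close as possible on $Z$, and shorten the paths accordingly. Let $\alpha$ be the last node of $R$ on $Z$ before $y$, and $\beta$ the first node of $Q$ on $Z$ after $x$. Replace $R[s,\alpha]$ and $Q[\beta,t]$ by the corresponding parts of $Z$. Now $\alpha,x,y,\beta$ occur in this order, and $R[\alpha,y]$ and $Q[x,\beta]$ meet $Z$ only in their ends.

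**Lemma 2.4.** *A path is exact if and only if there is no witness against it.*

**Proof.** Let $B$ be a minimal cover. In $D-B$, the set of nodes reachable from $s$ is disjoint from the set of nodes that reach $t$. Every arc of $B$ leads from the first set to the second. If $Z$ contains two arcs of $B$, the head of the earlier and the tail of the later give a witness.

Conversely, take a witness in normal form. In $Z\cup R\cup Q$, the arcs of $Z$ leaving $\alpha$ and entering $\beta$ form a minimal cover. So $Z$ is not exact there, nor in $D$. □

In particular, initial segments of exact paths are exact. Moreover,

$$
\begin{gathered}
\text{if $x$ precedes or equals $y$ on an exact $s$–$t$ path,}\\
\text{then every $s$–$y$ path meets every $x$–$t$ path.}
\end{gathered} \tag{2.4}
$$

Suppose $e=(s,b)$ is the only arc entering $b$. An *outside path* is a path from $s$ whose first arc is not $e$; it avoids $b$. An *approach* to a $b$–$p$ path $Z$ is an outside path that ends on $Z$ and is disjoint from some $b$–$p$ path. Then

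$$
eZ\text{ is exact}\iff Z\text{ is exact and has no approach.} \tag{2.5}
$$

Necessity is immediate. For sufficiency, let $R,Q$ be a witness against $eZ$. If $R$ meets $Z[b,x]$, replacing its beginning by a part of $Z$ gives a witness against $Z$. Otherwise $R$ is an approach, disjoint from $Z[b,x]Q$.

**Lemma 2.5.** *Let $D$ satisfy condition* (b) *of Theorem 1.3, and let $e=(s,b)$ be the only arc entering $b$. Assume:*

(i) *$O,O'$ are internally disjoint exact $b$–$p$ paths with distinct first arcs $g,g'$;*

(ii) *$P$ is a $b$–$p$ path with first arc $g$, and $eP$ is exact in $D-g'$;*

(iii) *if an outside path reaches $O'(b,p)$, then some outside path reaches $O(b,p)$ without meeting $O'$.*

*Then $eZ$ is exact for some $b$–$p$ path $Z$ starting with $g$ or $g'$.*

**Proof.** We may assume that $O'$ has an approach, for otherwise $Z=O'$ will do. The following configuration cannot occur:

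> $(*)$ $Y,Y'$ are $b$–$p$ paths. Two outside paths meet $Y\cup Y'$ only in their respective last nodes $y\in Y$ and $y'\in Y'$. Moreover $Y(b,y]$ avoids $Y'$, and $Y'(b,y']$ avoids $Y$.

Indeed, it contains a subdivision of $K$ or $K'$. The nodes $0,\ldots,5$ are $s$, $b$, the last common node of the outside paths, $y$, $y'$, and the first common node of $Y,Y'$ after $b$.

By (iii) and $(*)$, every outside path to $O'(b,p)$ meets $O$ before it meets $O'$. Let $z$ be the first node of $O$ that lies on an outside path. An outside path ending at $z$ then avoids $O'$.

*Claim.* Let $U$ be an outside path meeting $O'$ only in its last node $w$, and let $z_1$ be its first node on $O$. Let $Q$ be a $b$–$p$ path that starts with $g$ or $g'$ and avoids $U$. Then the last node $q$ of $Q$ on $O[b,z_1]$ lies in $O(b,z)$, and $Q[q,p]$ avoids $O'(b,w]$.

To prove this, suppose $x\in Q\cap O'(b,w]$. By (2.4), $Q[x,p]$ meets $O[b,z_1]U[z_1,w]$, and hence meets $O(b,z_1)$. This shows that $Q[q,p]$ avoids $O'(b,w]$. It also shows that $q\neq b$ when $Q$ starts with $g'$, which is obvious when $Q$ starts with $g$. If $q$ were at or after $z$, the paths $O[b,q]Q[q,p]$ and $O'$, together with an outside path to $z$ and with $U$, would form $(*)$. The claim follows.

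Fix an approach $U$ to $O'$, cut off at its first node $w$ on $O'$. Some $b$–$p$ path in $D-g'$ avoids $U$: if the one given by the definition starts with $g'$, reroute it along $O$ using the claim. By (ii), $P$ therefore avoids $U$. Apply the claim to $U$ and $P$, and put

$$
Z=O[b,q]\,P[q,p].
$$

This path avoids $U$ and $O'(b,w]$. We verify the two conditions in (2.5).

*$Z$ has no approach.* Suppose $R$ is one, meeting $Z$ only in its last node $y$ and disjoint from the $b$–$p$ path $Q$. As $q$ precedes $z$, we have $y\in P(q,p)$. By (ii), $R$ meets every $b$–$p$ path in $D-g'$. In particular $Q$ starts with $g'$.

If $R$ met $O'$, the claim would give a node $q'$ of $Q$ in $O(b,z)$. Then $O[b,q']Q[q',p]$ would avoid both $R$ and $g'$. So $R$ avoids $O'$. Next, $Z(b,y]$ avoids $O'$, since otherwise following $Z$ and then $O'$ would again avoid both $R$ and $g'$. But now $Z,O',R,U$ form $(*)$.

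*$Z$ is exact.* Suppose $R,Q$ is a witness in normal form, with nodes $\alpha,x,y,\beta$. Since $O$ is exact, $y\in P(q,p)$.

We first show that $U$ avoids $R$. Otherwise let $r$ be the first node of $U$ on $R$, necessarily in $R(\alpha,y)$. The path $U[s,r]R[r,y]$ is not an approach to $Z$, so it meets $Z[b,x]Q$. Thus $U[s,r]$ meets $Q(x,\beta)$, say first at $h$ and last at $h'$. The nodes

$$
s,\ \alpha,\ x,\ h,\ h',\ r,\ y,\ \beta
$$

are then the nodes $0,\ldots,7$ of a subdivision of $L$, or of $L'$ if $h=h'$. It consists of $eZ[b,\beta]$, $R[\alpha,y]$, $Q[x,\beta]$, $U[s,h]$ and $U[h',r]$. This is excluded.

Next we arrange that $R$ avoids $g'$. If it starts with $g'$, apply the claim to $U$ and $RP[y,p]$. This gives a node $r'$ in $O(b,z)$, which lies on $R$ by the choice of $q$. Since $O$ is exact, $Q$ avoids $O[b,r']$. So we may replace $R[b,r']$ by $O[b,r']$.

Finally, $Q$ contains a node of $P$ preceding $y$. This is clear if $x\in P[q,y)$. Otherwise $x\in O[b,q)$, and $Q$ meets $P[b,q]$ by (2.4). We have obtained a witness against $P$ in $D-g'$, contrary to (ii). □

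**Proof of Theorem 1.3.** We show that both conditions are equivalent to the following:

> (c) In every subdigraph and for all $s,t$, each arc leaving $s$ that lies on an $s$–$t$ path begins an exact one.

*(a) implies (c).* Give the arc price $1$ and all other arcs leaving $s$ price $0$. The path selected for the subdigraph is exact by Lemma 2.1(ii). It starts with the given arc by optimality for small flow values.

*(c) implies (a).* Number the arcs leaving $s$ by nonincreasing price. In the unsaturated subdigraph, select an exact path starting with the first arc that still lies on an $s$–$t$ path.

For each $k$, the run begins with paths through the first $k$ arcs and continues with them until none is left. These paths remain exact when the other source arcs are deleted. By Lemma 2.1(i), they yield the maximum flow value $v_k$ through the first $k$ arcs. At total $v$, these arcs thus carry $\min(v,v_k)$, the greatest possible amount, simultaneously for all $k$. Summation by parts proves optimality.

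*(c) implies (b).* In $K$, the pair of paths $023,\,145$ is a witness against $0135$, and the path $0145$ is symmetric to it. In $L$ we have the following witnesses:

| Path from $0$ to $7$ | $R$ | $Q$ |
|---|---|---|
| any beginning $0123$ | $03$ | $267$ |
| $01267$ | $0156$ | $2347$ |
| $01567$ | $0345$ | $1267$ |

So in neither digraph does $01$ begin an exact path. The witnesses persist in $K'$, in $L'$ and in subdivisions.

*(b) implies (c).* We use induction on the number of arcs. Let $e=(s,b)$ be the given arc, with $b\neq t$. Other arcs entering $b$ may be deleted, because a witness using one can be rerouted through $e$. Arcs on no $s$–$t$ path may be deleted too. If only one arc leaves $b$, suppress $b$ and apply induction.

Otherwise induction gives, for each arc leaving $b$, an exact $b$–$t$ path starting with it. If one of these has no inner node on an outside path, (2.5) finishes the proof. So each has a first such node. Let $O'$ be the path for which this node comes latest in the topological order, and let $g'$ be its first arc.

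By induction there is an exact $s$–$t$ path $eP$ in $D-g'$. Let $g$ be the first arc of $P$, and $O$ the chosen exact path starting with $g$. Let $p$ be the first common node of $O,O'$ after $b$.

Every $b$–$t$ path starting with $g$ or $g'$ passes through $p$. For suppose one does not, and let $x$ be its last node on $O(b,p)\cup O'(b,p)$, say on $O$. Then its part from $x$ on, together with $O'[b,p]$, is a witness against $O$.

Lemma 2.5 applies to $O[b,p]$, $O'[b,p]$ and $P[b,p]$. Assumption (iii) holds by the choice of $O'$. Let $Z$ be the resulting path. We show that $eZP[p,t]$ is exact. Suppose $R,Q$ is a witness, with nodes $x,y$.

If $x$ precedes $p$ and $Q$ avoids $p$, then $x=b$, and $Q$ avoids $g'$ and $Z(b,p]$. Extend $R$ along $Z$ to $p$ if $y$ precedes $p$. We obtain a witness against $eP$ in $D-g'$, which is impossible.

If $Q$ contains $p$ and $y$ precedes $p$, then $R$ and $Q[x,p]$ form a witness against $eZ$, which is also impossible.

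In the remaining case $y$ follows $p$, and we may shorten $Q$ to start on $P[p,y)$. If $R$ uses $g'$, it contains $p$, and we replace $R[s,p]$ by $eP[b,p]$. Once more we have a witness against $eP$ in $D-g'$. □

## 3. Earlier results

Seymour [14] proved that (1.1), for a port, has an integral solution whose value is the minimum capacity of a cover, for all integral capacities, if and only if $\ell$ lies in no minor $U_{2,4}$ or $F_7^*$. The greedy algorithm preserves integrality, and Lemma 2.1 supplies the cover. So Theorem 1.1 identifies precisely those cases of Seymour's theorem that can be proved by a greedy rule.

A cographic matroid has none of the three minors. Hence the minimal $s$–$t$ cuts of any graph can be packed greedily, as in Dijkstra's algorithm. If $G+st$ is planar, its cycle matroid is cographic, and we recover the greedy solvability of the flow problem in [7].

Planarity is not necessary. Condition (c) holds for $K_5$, for the Fano matroid, and whenever $G-s-t$ is a forest. The last assertion holds because deleting two adjacent nodes from $K_{3,3}$ leaves a cycle. The ordering (1.2) serves all these cases without an embedding or a lattice.

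The same ordering works for the directed compositions of [1].

**Corollary 3.1.** *Suppose $st$ lies in no $K_{3,3}$ minor of $G+st$. For every acyclic orientation of $G$, ordering the directed $s$–$t$ paths by nonincreasing $\Phi$ is optimal. Thus Theorem 1.2 applies to them.*

**Proof.** Suppose a directed path $P$ is not exact in $X$, and take a witness in normal form. Choose a basis $I$ of $M(G+st)/(P+st)$ containing all but one edge of each of $R[\alpha,y]$ and $Q[x,\beta]$. The two omitted edges form a crossing pair. The proof of Theorem 1.1 increases $\Phi$ by rerouting $P$ along one of these two paths. The result is a directed path in $X$. □

Series parallel digraphs satisfy Theorem 1.3, since each forbidden digraph contains a subdivided Wheatstone bridge (see [5]). But Theorem 1.3 also covers networks whose underlying graphs fail Theorem 1.1. Deleting node $0$ from $L'$ leaves an orientation of $K_{3,3}$ minus an edge. It is too small to contain $L$ or $L'$, it differs from $K$, and it has no node of out-degree three. Thus it has a parametrically optimal rule, while $K$, another orientation of the same graph, has no optimal rule at all.

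Megiddo [11] showed that, in any network, the sources can be served in a prescribed order of priority, provided that earlier flow may be rerouted. Theorem 1.3 determines the acyclic digraphs in which, for all terminals, a rule can do this without rerouting.

## 4. Remarks

For matroid ports, Theorem 1.1 shows that rules are no more powerful than fixed orderings for exact optimization. It also shows that the best guarantee of a rule never lies strictly between $\frac12$ and $1$. We do not know whether the rules of Theorem 1.3 can always be replaced by orderings.

Condition (b) of Theorem 1.3 can be tested in polynomial time, because a subdivision of a fixed digraph can be found in polynomial time in an acyclic digraph [8].

The premiums in Theorem 1.2 are large and need not be sums of element prices. Some restriction on the objective is unavoidable outside series parallel graphs [2]. We have treated addition of prices only, and not the other cost operations of [1].

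Finally, Theorem 1.3 concerns all prices on the source arcs. It does not characterize the acyclic digraphs that have an optimal rule for the flow value alone. For that problem $K'$ is harmless, by Corollary 3.1. On the other hand, the transportation network on any even cycle of length at least four has no exact path. The complete list of obstructions for that problem remains open.
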